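# A Short Proof of the Locality Gap Bounds for Unsplittable Resource Allocation with Polynomial Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider unsplittable resource allocation where the cost per unit of load is a polynomial of degree at most $d$ with non-negative coefficients. For unit weights, Bjelde, Klimm, and Schmand [SPAA 2017] announced a locality gap of $O((2d/\log d)^{d+1})$ and a corresponding approximation algorithm. We derive their theorem from one algebraic identity and one distinction between heavily and lightly loaded resources. The argument gives the stronger bound $((1+o(1))\,d/\ln d)^{d+1}$, whose base is asymptotically optimal. For arbitrary weights, a convexity argument adapted from online load balancing recovers their tight bound $(2^{1/(d+1)}-1)^{-(d+1)}$. As in their work, the algorithms need an initial solution and a best-response oracle for each commodity.

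**CCS CONCEPTS**

• Theory of computation → Approximation algorithms analysis; Network games.

**KEYWORDS**

Local Search; Locality Gap; Diseconomies of Scale; Congestion Games

## 1 INTRODUCTION AND RELATED WORK

Let $R$ be a finite set of resources shared by commodities $N=\{1,\dots,n\}$. Commodity $i$ has a weight $w_i\ge0$ and must choose a set $s_i$ from a family $S_i\subseteq 2^R$, which may be given implicitly. A solution $\mathbf s=(s_1,\dots,s_n)$ places the load $w_r(\mathbf s)=\sum_{i:r\in s_i}w_i$ on resource $r$. If $c_r$ is the cost of $r$ per unit of load, the total cost is
$$C(\mathbf s)=\sum_{r\in R}F_r(w_r(\mathbf s)),\qquad\text{where } F_r(x)=x\,c_r(x).$$
The instance is *unweighted* if all weights equal 1. We write $(s_i',\mathbf s_{-i})$ for the solution obtained when commodity $i$ alone switches to $s_i'$.

A solution is a *local optimum* if no such switch lowers $C$. The *locality gap* is at most $\alpha$ if $C(\mathbf s)\le\alpha C(\mathbf s^*)$ for every local optimum $\mathbf s$ and every solution $\mathbf s^*$.

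The standard example is routing, where $S_i$ consists of the paths between two terminals and $F_r$ measures the total delay or energy use on an edge. For algorithmic statements we adopt the two assumptions of Bjelde, Klimm, and Schmand [4].

(A1) *For each commodity $i$ and each constant $\beta\ge1$, a polynomial time oracle takes $\mathbf s_{-i}$ and minimizes $C(\,\cdot\,,\mathbf s_{-i})$ over $S_i$ to within the factor $\beta$.*

(A2) *An initial solution can be found in polynomial time.*

Assumption (A1) includes exact oracles, $\beta=1$. Our proof only uses an accuracy $\beta-1$ of order $\epsilon/n$, where $\epsilon$ is the loss allowed in the approximation factor. We regard $d$ as fixed and assume that costs can be evaluated and compared in polynomial time, which is automatic for rational data and integer exponents.

For polynomial costs, Makarychev and Sviridenko [10] gave a centralized approximation algorithm based on randomized rounding. Bjelde et al. [4] proposed local search as a distributed alternative and stated the bounds that we reprove. Their announcement describes a route through smoothness [7, 13] and the approximate local search of Orlin et al. [11]. It contains no proofs, and we have not seen a full version.

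The work in a smoothness analysis usually lies in an extremal problem over two loads, the exponent, and two free parameters. Aland et al. [1] solve such a problem for Nash equilibria. For unweighted online best replies, Klimm et al. [9] treat one with four cases, estimates of the Lambert function, and a series of auxiliary lemmas. Unweighted local optima are exactly the equilibria under marginal cost tolls. Paccagnan et al. [12] express their worst-case efficiency as a linear program, which they evaluate for $d\le6$.

We also prove a smoothness inequality, but we solve no extremal problem. In the unweighted case, we charge the cost of entering a heavily loaded resource to the *marginal* costs of its present users. We then only have to compare two consecutive marginal costs, which takes one line for all exponents at once.

The remaining ideas are known. Splitting resources by the ratio of their two loads is a familiar device, and our threshold is a relative of the root of $(x+1)^d=x^{d+1}$ in [1]. The passage from smoothness to an algorithm follows [2, 11, 13]. The weighted upper bound adapts Caragiannis's analysis [5] of the greedy load balancing algorithm of Awerbuch et al. [3], where the constant $1/(2^{1/p}-1)$ already appears. The lower bounds are variants of standard constructions for congestion games and load balancing [1, 6, 8]. None of the cited results is used in the proofs.

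## 2 OUR RESULTS AND TECHNIQUES

As in [4], each $c_r$ is a finite non-negative combination of powers $x^j$ with $j\in[0,d]$, not necessarily integral. We call these *polynomial costs of degree at most $d$* and put $p=d+1$. Each $F=F_r$ is then convex and non-decreasing, with $F(0)=0$ and
$$F(tx)\le t^pF(x)\qquad\text{for } t\ge1,\ x\ge 0.\tag{1}$$

Our theorems carry the same numbers as their counterparts in [4]. The main one concerns unit weights.

**Theorem 2.1.** *Let $k>2$ be the solution of $k\ln(k/2)=d+1$, and let $\alpha=2(k+1)^{d+1}$. For unweighted instances with polynomial costs of degree at most $d$:*

1. *The locality gap is at most $\alpha$.*
2. *Under (A1) and (A2), for every $\epsilon>0$, local search finds an $(\alpha+\epsilon)$-approximate solution in polynomial time.*

*As $d\to\infty$, we have $\alpha=((1+o(1))\,d/\ln d)^{d+1}$. In particular, $\alpha\in O((2d/\log d)^{d+1})$ for both the natural and the binary logarithm.*

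We begin with the standard reduction, which holds for arbitrary weights. Given solutions $\mathbf s$ and $\mathbf s^*$, write $x_r=w_r(\mathbf s)$, $y_r=w_r(\mathbf s^*)$, and
$$\Delta=\sum_{i\in N}\bigl(C(\mathbf s)-C(s_i^*,\mathbf s_{-i})\bigr).$$
Carry out the switch of commodity $i$ by first removing it from $s_i$ and then inserting it into $s_i^*$. After the removal, resource $r$ has load at most $x_r$. By convexity, inserting $i$ there costs at most $F_r(x_r+w_i)-F_r(x_r)$. Hence
$$\Delta\ge\sum_{r\in R}\Bigl[\sum_{i:r\in s_i}\bigl(F_r(x_r)-F_r(x_r-w_i)\bigr)-\sum_{i:r\in s_i^*}\bigl(F_r(x_r+w_i)-F_r(x_r)\bigr)\Bigr].\tag{2}$$

**Lemma 2.2.** *Let $\alpha\ge1$ and $\gamma\in(0,1]$ be constants such that all $\mathbf s,\mathbf s^*$ satisfy*
$$\Delta\ge\gamma\bigl(C(\mathbf s)-\alpha C(\mathbf s^*)\bigr).\tag{3}$$
*Then the locality gap is at most $\alpha$. Under (A1) and (A2), for every $\epsilon>0$, local search finds an $(\alpha+\epsilon)$-approximate solution in polynomial time.*

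*Proof.* At a local optimum $\Delta\le0$, which gives the first claim.

For the second, let $\delta=\gamma\epsilon/(2n(\alpha+\epsilon))$ and use oracles with $\beta\le1+\delta$. Starting from any solution, accept a switch proposed by an oracle whenever $(1+\delta)C(s_i',\mathbf s_{-i})<C(\mathbf s)$. When no oracle proposes such a switch, every $i$ satisfies
$$C(s_i^*,\mathbf s_{-i})\ge(1+\delta)^{-2}C(\mathbf s)\ge(1-2\delta)C(\mathbf s).$$
Thus $\Delta\le2n\delta C(\mathbf s)$, and (3) rearranges to $C(\mathbf s)\le(\alpha+\epsilon)C(\mathbf s^*)$.

Every positive value of $C$ lies between the least positive number $L$ among the $F_r(w_i)$ and $U=\sum_rF_r(\sum_iw_i)$. So there are at most $1+\log_{1+\delta}(U/L)$ switches, a polynomial number. ∎

*Proof of Theorem 2.1.* Fix a resource and drop the index $r$. Define the marginal costs $m(x)=F(x)-F(x-1)$ for integers $x\ge1$, and $m(0)=0$. They are non-decreasing, so $x\,m(x)\ge F(x)$. With unit weights, the bracket in (2) equals
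$$x\,m(x)-y\,m(x+1).$$

For $x\ge1$ and $1\le q\le p$ we have
$$\Bigl(1+\frac1x\Bigr)^q\bigl(x^q-(x-1)^q\bigr)=(x+1)^q-\Bigl(x-\frac1x\Bigr)^q\ge(x+1)^q-x^q.$$
Since $(1+1/x)^q\le e^{p/x}$ and $F$ is a non-negative combination of such powers $x^q$, it follows that
$$m(x+1)\le e^{p/x}\,m(x).\tag{4}$$

Suppose that $y\ge1$. If the resource is *heavy*, meaning $x>ky$, then $x>k$. By (4) and the defining equation $e^{p/k}=k/2$,
$$y\,m(x+1)\le\frac xk\,e^{p/k}\,m(x)=\frac12\,x\,m(x).$$
If it is *light*, meaning $x\le ky$, then by (1),
$$y\,m(x+1)\le m(x+1)+\dots+m(x+y)\le F(x+y)\le(k+1)^pF(y).$$
In both cases, and trivially also for $y=0$,
$$x\,m(x)-y\,m(x+1)\ \ge\ \frac12\,x\,m(x)-(k+1)^pF(y)\ \ge\ \frac12\bigl(F(x)-\alpha F(y)\bigr).$$
Summing over the resources gives (3) with $\gamma=1/2$, and Lemma 2.2 yields both claims.

It remains to estimate $\alpha$. The function $k\ln(k/2)$ increases from $0$ to $\infty$ on $[2,\infty)$, so $k$ is well defined and tends to infinity with $d$. Therefore $\ln p=\ln k+\ln\ln(k/2)\sim\ln(k/2)$, and
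$$\alpha^{1/p}\sim k=\frac{p}{\ln(k/2)}\sim\frac{d}{\ln d}.\qquad∎$$

The next example shows that the base $d/\ln d$ cannot be lowered by any constant factor.

**Theorem 2.3.** *Suppose that $\ell=\lfloor d/\ln(d+2)\rfloor-1$ is positive. Then some unweighted instance with $c_r(x)=x^d$ has locality gap at least $\ell^{d+1}$.*

*Proof.* Let $N=R=\{1,\dots,\ell+1\}$, and let commodity $i$ choose between $\{i\}$ and $R\setminus\{i\}$. If all commodities take the first option, the cost is $\ell+1$. If all take the second, it is $(\ell+1)\ell^p$.

The latter solution is a local optimum. After a switch by commodity $i$, resource $i$ alone costs $(\ell+1)^p$. This is at least $(\ell+1)\ell^p$, because
$$(1+1/\ell)^p\ge e^{d/(\ell+1)}\ge d+2\ge\ell+1.\qquad∎$$

We turn to arbitrary weights. Let $\kappa=1/(2^{1/p}-1)$, so that $(1+1/\kappa)^p=2$ and $1\le\kappa\le p/\ln2$.

**Theorem 2.4.** *Let $\alpha=\kappa^p=(2^{1/(d+1)}-1)^{-(d+1)}$. For weighted instances with polynomial costs of degree at most $d$:*

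1. *The locality gap is at most $\alpha$.*
2. *Under (A1) and (A2), for every $\epsilon>0$, local search finds an $(\alpha+\epsilon)$-approximate solution in polynomial time.*

*Proof.* Again fix a resource. For $0<w\le x$ and $0<w\le y$, respectively, convexity gives
$$F(x)-F(x-w)\ge\frac wxF(x),\qquad F(x+w)-F(x)\le\frac wy\bigl(F(x+y)-F(x)\bigr).$$
The weights in the two inner sums of (2) add up to $x$ and $y$, and zero weights contribute nothing. So the bracket in (2) is at least $2F(x)-F(x+y)$.

As in the usual proof of Minkowski's inequality, convexity and (1) give
$$F(x+y)\le\frac{\kappa}{\kappa+1}F\Bigl(\frac{\kappa+1}{\kappa}\,x\Bigr)+\frac1{\kappa+1}F\bigl((\kappa+1)y\bigr)\le\frac{2\kappa F(x)+2\kappa^pF(y)}{\kappa+1}.$$
The bracket is therefore at least $\frac2{\kappa+1}(F(x)-\alpha F(y))$. Summing gives (3) with $\gamma=2/(\kappa+1)$, and Lemma 2.2 applies. ∎

This bound is best possible for every $d$.

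**Theorem 2.5.** *Weighted instances with monomial costs of degree $d$ have locality gaps arbitrarily close to $(2^{1/(d+1)}-1)^{-(d+1)}$.*

*Proof.* Let $N=R=\{1,\dots,n\}$ with $n\ge2$, $w_i=\kappa^i$, and $F_r(x)=(x/\kappa^r)^p$. Commodity $i<n$ chooses between $\{i\}$ and $\{i+1\}$, and commodity $n$ must use $\{n\}$.

The solution $s_i=\{i\}$ costs $n$. It is a local optimum, since a switch changes the cost by $(1+1/\kappa)^p-2=0$. If all commodities $i<n$ switch together, the cost becomes $(n-2)\kappa^{-p}+2$. The ratio of the two costs tends to $\kappa^p$ as $n\to\infty$. ∎

With exact oracles, the number of switches can also be made polynomial in $d$. Always perform the best available switch. It gains at least $\Delta/n$, so by (3) the excess $C(\mathbf s)-\alpha C(\mathbf s^*)$ falls to at most $1-\gamma/n$ times its previous value. For $\epsilon<1$, the excess is at most $\epsilon L$ after $\lceil(n/\gamma)\ln(U/(\epsilon L))\rceil$ switches. Every cost is either zero or at least $L$, so the solution is then $(\alpha+\epsilon)$-approximate. In both theorems $1/\gamma\le d+2$.

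We have thus recovered the upper and lower bounds of [4] for general degree, together with the approximation algorithms. For unit weights, the base of the upper bound drops from $2d/\log d$ to the optimal $(1+o(1))\,d/\ln d$. The constant in Theorem 2.1 is not sharp for small $d$, for which we refer to [4, Theorem 2.2] and [12]. Those numerical values and the hardness result [4, Theorem 2.6] are separate statements that we do not reprove.
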